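# Deterministic Smith and Hermite forms of integer matrices of small treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an integer matrix with at most $n$ rows and columns and entries of at most $b$ bits, given with a tree decomposition of width $\tau$ of its bipartite graph. We compute the Smith normal form of $A$ deterministically in $\tilde O(\tau^{\omega-1}nb)$ bit operations, where $\omega>2$ is an exponent of matrix multiplication. No assumption is made on shape or rank. This gives the integral homology of complexes of bounded treewidth in quasi-linear time, and the sandpile group of a planar graph in $O(n^{1.69})$ bit operations. For nonsingular $A$, with its rows in any order, we compute the diagonal of the Hermite normal form, and any one of its columns, in $\tau^{O(1)}\tilde O(nb)$ bit operations. The whole Hermite form then costs $\tau^{O(1)}\tilde O(n^2b)$. For fixed $\tau\ge2$, this is its worst-case size up to logarithmic factors.

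## 1. Introduction

Unimodular row and column operations bring an integer matrix $A$ to its *Smith normal form* $\mathrm{diag}(s_1,\dots,s_r,0,\dots,0)$, with $s_1\mid\cdots\mid s_r$. This form describes the abelian group presented by $A$. If $A$ is $n\times n$ and nonsingular, column operations alone lead to its *Hermite normal form* $H$, which is lower triangular with $h_{ii}>0$ and $0\le h_{ij}<h_{ii}$ for $j<i$.

Boundary matrices and graph Laplacians, two main sources of such problems, are often sparse in a structured way. The *bipartite graph* of $A$ joins row $i$ to column $j$ when $a_{ij}\neq0$. A *tree decomposition* of width $\tau$ is a tree of *bags*, each with at most $\tau+1$ vertices, such that every edge lies in a bag and the bags containing any given vertex form a subtree. We assume that a decomposition with $O(n)$ bags and $\tau\ge1$ is part of the input. Our aim is to exploit it without paying for the growth of the integers.

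For dense matrices with $b$-bit entries, the first polynomial time algorithms are due to Kannan and Bachem [16]. The deterministic cost later came down to $\tilde O(n^{\omega+1}b)$ [14, 22]. With Las Vegas randomization, the cost $\tilde O(n^\omega b)$ of one matrix product was reached by Storjohann for the determinant [23], and by Birmpilis, Labahn and Storjohann for the Smith form of a nonsingular matrix [6, 7]. The latter authors also gave a cubic Las Vegas algorithm for the Hermite form [8]. Reuter's recent Euclidean determinant algorithm [20] has a bound at least cubic in $n$. For polynomial matrices, Labahn, Neiger and Zhou [17] obtained the determinant and Hermite form deterministically at the cost of one product, and raised the integer Hermite form as an open problem.

For sparse matrices over a field, nested dissection [18, 25, 3] gives determinants of planar matrices in about $n^{\omega/2}$ operations. Fomin et al. [10] obtain the rank and determinant in $O(\tau^3n)$ field operations. Over $\mathbb Z$ these methods lose a factor $n$, since the numbers grow to $nb$ bits. Moreover, images modulo small primes do not reveal the Smith form. Black box methods [11, 9] are randomized and at least quadratic, and Giesbrecht's recent algorithm for sparse Smith forms modulo $p^2$ [12] takes $O(n^{2.28})$ ring operations. We know of no earlier subquadratic algorithm for the Smith form of integer matrices of bounded treewidth.

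Our starting point is a feature of [17]. The cost of its block elimination is governed by the *sum* of the column degrees, and elimination does not increase this sum. This suggests eliminating along a tree decomposition and charging each step to the part of the input below it. There are two obstacles. We have no equally fast analogue of reduced bases for integer lattices. Also, the diagonal blocks of a triangular form do not determine the Smith form.

We overcome both by storing a finite abelian group, with a few marked elements and characters, in place of a basis. These data determine a block of the inverse matrix modulo integers. A modification at the boundary of each piece makes the entries of this block at most $1/3$ in absolute value, so the group determines the block exactly. Merging two pieces then takes one dense problem of the size of the boundary, and two passes over the cyclic factors.

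**Theorem 1.1.** *Let $A$ be an integer matrix of any rank, with at most $n$ rows and columns and entries of at most $b$ bits, given with a tree decomposition of width $\tau$. A deterministic algorithm computes the Smith form of $A$, and $\det A$ if $A$ is square, in $\tilde O(\tau^{\omega-1}nb)$ bit operations.*

This is the cost of $n/\tau$ products of $\tau\times\tau$ matrices with $b$-bit entries. The proof includes the dense case $\tau=n$. Unimodular multipliers are not computed.

**Corollary 1.2.** *The following bit costs hold deterministically.*

1. *The integral homology groups of a simplicial complex with $n$ simplices, given with a tree decomposition of width $\tau$ of its Hasse diagram, cost $\tilde O(\tau^{\omega-1}n)$.*
2. *The sandpile group of a connected simple $n$-vertex graph which is planar, or excludes any fixed minor, costs $\tilde O(n^{(\omega+1)/2})\subset O(n^{1.69})$ for $\omega=2.372$.*
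3. *For $A$ as in Theorem 1.1 and a vector $v$ of $b$-bit integers, deciding whether $Ay=v$ has an integer solution costs $\tilde O(\tau^{\omega-1}nb)$.*

The Hermite form has a further difficulty. It depends on the order of the rows, which may be unrelated to the tree decomposition. We let each node of the elimination tree follow how its lattice shrinks as the rows are imposed in their given order. A step is carried out modulo the index by which the lattice shrinks, and the product of these indices is small.

**Theorem 1.3.** *Let $A$ be as in Theorem 1.1, square and nonsingular. A deterministic algorithm computes the diagonal of its Hermite form $H$, and any prescribed column of $H$, in $\tau^{O(1)}\tilde O(nb)$ bit operations. Hence $H$ costs $\tau^{O(1)}\tilde O(n^2b)$ bit operations.*

Here we have not optimized the power of $\tau$. Example 6.3 shows that $H$ can have $\Omega(n^2b)$ bits when $\tau=2$.

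Section 2 reduces to block tridiagonal matrices and defines marked groups. Section 3 gives algorithms for these groups, and Section 4 shows how they change when a matrix is bordered. Section 5 proves Theorem 1.1 and its corollary. Section 6, which needs only Sections 2.1 and 2.2, proves Theorem 1.3.

## 2. Preliminaries

### 2.1. Cost model and dense tools

We count bit operations on a random access machine, and $\tilde O$ omits logarithmic factors. We fix $2<\omega\le3$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ ring operations. One may take $\omega=2.372$ [1]. We write $\|M\|$ for the largest absolute value of an entry of $M$. Logarithms are in base 2, and we may assume $b\ge\log n$.

We use two deterministic results from Storjohann's thesis [22, Chapters 6–8].

* **(F1)** For a matrix over $\mathbb Z/q$ with $O(N)$ rows and columns, the Smith form and invertible multipliers cost $\tilde O(N^\omega\log q)$. Hence so do kernels, inverses and linear systems modulo $q$.
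* **(F2)** For an integer matrix with $O(N)$ rows and columns and $w$-bit entries, the Hermite and Smith forms with multipliers cost $N^{O(1)}\tilde O(w)$. Hence so do linear Diophantine systems.

### 2.2. Reduction to block tridiagonal matrices

The next lemma is a form of vertex splitting [24, 10].

**Lemma 2.1.** *In $\tilde O(\tau nb)$ bit operations we can build a block tridiagonal matrix $\hat A$ with $\ell$ groups of rows and $\ell$ groups of columns, each of size at most $m$, where $m=O(\tau\log n)$ and $m\ell=O(n)$. Its nonzero entries are $\pm1$ or entries of $A$. Moreover:*

1. *$\hat A$ is unimodularly equivalent to $A\oplus I$. If $A$ is square, then $\det\hat A=\pm\det A$ with a known sign.*
2. *Each row of $A$ has a distinguished row in $\hat A$. The vectors of the column lattice of $\hat A$ that vanish on all other rows are, on the distinguished rows, exactly the vectors of the column lattice of $A$.*

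*Proof.* List the vertices of a centroid bag first, then treat the remaining subtrees recursively, one after another. At any point of the list, the earlier vertices that have a later neighbour lie in $O(\log n)$ bags. So there are at most $w=O(\min(n,\tau\log n))$ of them.

Cut the list into groups of $w$. Let $X_t$ consist of group $t$ and the earlier vertices with a neighbour in group $t$ or later. Then $|X_t|\le m:=2w$, every edge lies in some $X_t$, and every vertex lies in consecutive sets $X_t$.

Make one copy of each row and column for every $X_t$ containing it. Place each nonzero entry in one $X_t$ containing its row and column. For consecutive copies of a row, add a linking column with entries $1,-1$ in these copies. Add linking rows for the columns in the same way. Grouping by $t$ gives $\hat A$.

Replace the first copy of every row and column by the sum of its copies. The first copies now carry $A$ and are zero in the linking rows and columns. On the other copies, the links form triangular matrices with diagonal $-1$, which clear all remaining entries. This proves (1). For (2), distinguish the first copies. The linking rows force the copies of a variable to be equal, and the copies of row $i$ sum to $(Ay)_i$. The linking variables can cancel all copies but the first. ∎

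### 2.3. Systems and marked groups

Let $\mathrm{col}\,A$ be the rational column space of $A$. Let $T(A)$ be the group of integer vectors of $\mathrm{col}\,A$ modulo the column lattice of $A$. The rank of $A$ and the invariant factors of $T(A)$ give the Smith form. The order of $T(A)$ divides every nonzero minor of maximal size, so Hadamard's inequality bounds it.

A *system* is a triple $(A,B,C)$ of integer matrices such that the columns of $B$ lie in $\mathrm{col}\,A$ and the rows of $C$ lie in the rational row space of $A$. For $v=Ay$ with $y$ rational, $CA^-v:=Cy$ is well defined. The *transfer matrix* is $CA^-B$.

A *marked group* $(G,\beta,\gamma)$ is a finite abelian group with homomorphisms $\beta:\mathbb Z^k\to G$ and $\gamma:G\to(\mathbb Q/\mathbb Z)^{k'}$. The elements $\beta(e_j)$ are its *inputs*, the components of $\gamma$ are its *outputs*, and both are called *marks*. The marked group of a system is $T(A)$, with $\beta$ and $\gamma$ induced by $B$ and $CA^-$. Thus $\gamma\beta$ is the transfer matrix modulo 1.

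A *model* of a marked group is a system $(D,W,U)$ with an isomorphic marked group, where $D=\mathrm{diag}(d_i)$ is positive, and row $i$ of $W$ and column $i$ of $U$ are reduced modulo $d_i$. It is *sorted* if $d_1\mid d_2\mid\cdots$. Trivial summands are dropped or inserted as convenient. The triple $(D,U^{\mathsf T},W^{\mathsf T})$ is a model of the dual group, with inputs and outputs exchanged.

Systems are borrowed from control theory [21]. Models are close to the Smith massagers and outer product formulas of [7].

## 3. Computing with marked groups

A marked group has *size* $(m,s)$, with $s\ge1$ an integer, if it has $O(m)$ marks and $\log|G|=O(ms)$. Our target cost is $\tilde O(m^\omega s)$. The number of summands may be much larger than $m$, and their orders may be very unbalanced.

Cut a sorted model, starting from its large end, into blocks $G_1,\dots,G_\ell$ of $m$ summands each. Let $q_j$ be the exponent of $G_j$. It divides the order of each summand of $G_{j+1}$, so

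$$m\sum_{j<\ell}\log q_j\le\log|G|. \tag{1}$$

In particular $\ell=O(s)$.

### 3.1. Basic operations

The top block is handled by partial linearization [13, 17, 7].

**Lemma 3.1.** *Let a model have at most $m$ summands, $O(m)$ marks and $\det D\le2^{ms}$. In time $\tilde O(m^\omega s)$ we can find a system $(Q,\tilde B,\tilde C)$ with the same marked group, where $Q$ is nonsingular of dimension at most $2m$. The entries of $Q,\tilde B,\tilde C$ and $\tilde CQ^{-1}\tilde B$ are at most $2m2^s$ in absolute value. In the same time we can approximate $\tilde CQ^{-1}\tilde B$ to $O(s)$ bits.*

*Proof.* Let $X=2^s$ and let $d_i$ have $\alpha_i$ digits in base $X$, so that $\sum\alpha_i\le2m$. Let $E$ be block diagonal with blocks $(1,X,\dots,X^{\alpha_i-1})$. Block $i$ of $Q$ has the columns $Xe_j-e_{j+1}$ for $j<\alpha_i$, followed by the digits of $d_i$. Then $E$ induces an isomorphism $T(Q)\to T(D)$.

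Let $\tilde B$ hold the digits of $W$, so that $E\tilde B=W$. Let $\Phi$ be the fractional part of $UD^{-1}E$, and put $\tilde C=\Phi Q$, an integer matrix. The marked group and the bounds are as stated. The entries of $\Phi$ are tails of the binary expansions of the entries of $UD^{-1}$. One division per entry of $U$ therefore gives $\Phi$ to $O(s+\log m)$ bits. We get $\tilde C$ by rounding, and $\tilde CQ^{-1}\tilde B=\Phi\tilde B$ by one product. ∎

**Lemma 3.2.** *For a model of size $(m,s)$, each of the following costs $\tilde O(m^\omega s)$:*

1. *sorting the model;*
2. *replacing the marks by $O(m)$ integer combinations of them with $O(s)$-bit coefficients;*
3. *approximating $\gamma\beta$ modulo 1 to $O(s)$ bits.*

*Proof.* An extended gcd gives an isomorphism $\mathbb Z/d\oplus\mathbb Z/d'\cong\mathbb Z/\gcd(d,d')\oplus\mathbb Z/\mathrm{lcm}(d,d')$. Use it as the comparator in Batcher's network [4]. This sorts the valuations at every prime, and each of the polylogarithmically many layers costs $\tilde O(m^2s)$.

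For item 2, reduce the coefficients successively modulo $q_{\ell-1},\dots,q_1$, and multiply modulo $q_j$ in block $j<\ell$. Inequality (1) bounds the cost. In the top block, multiply the digit matrix $\tilde B$ and recombine the digits. Outputs are treated by duality.

For item 3, block $j<\ell$ contributes a matrix with denominator $q_j$. Add these matrices in increasing order of $j$, and use Lemma 3.1 for the top block. ∎

A homomorphism $\psi:G'\to G''$ defines the *shear* $(g',g'')\mapsto(g',g''+\psi g')$ of $G'\oplus G''$. It replaces $\beta''$ by $\beta''+\psi\beta'$ and $\gamma'$ by $\gamma'-\gamma''\psi$. If $q\psi=0$, both corrections are matrix products modulo $q$, followed by scalings. So if $G'$ and $G''$ have $O(r)$ summands, with $r=O(m)$, the shear costs $\tilde O(mr^{\omega-1}\log q+m\log|G'\oplus G''|)$.

The next lemma is an effective form of the fact that matrix rings over $\mathbb Z/q$ have stable range one.

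**Lemma 3.3.** *Let $a$ be $r\times r$ and $c$ be $O(r)\times r$ over $\mathbb Z/q$. In time $\tilde O(r^\omega\log q)$ we can find $t$ such that the rows of $a+tc$ generate the same module as those of $a$ and $c$ together.*

*Proof.* By (F1), write $a=a'L$ and $c=c'L$ with $L$ square and $xa'+yc'=I$. It suffices to make $a'+tc'$ invertible. By (F1) again, a change of bases lets us assume $a'=\mathrm{diag}(a_i)$.

Let $\epsilon_i$ be the largest divisor of $q$ coprime to $a_i$, and take $t=\mathrm{diag}(\epsilon_i)y$. Then $a'+tc'=a'+\mathrm{diag}(\epsilon_i)(I-xa')$. Reduce this matrix modulo a prime $p\mid q$. A row $i$ with $p\nmid a_i$ becomes $a_ie_i^{\mathsf T}$. The principal submatrix on the other indices becomes $\mathrm{diag}(\epsilon_i)$, with nonzero diagonal. So the matrix is invertible modulo $p$. ∎

In transposed form, this lets us *compress* a matrix with $r$ rows and $O(m)$ columns modulo $q$. That is, we annihilate all but its first $r$ columns by $O(m/r)$ block elementary column operations of dimension $r$.

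### 3.2. Quotients and kernels

Let $u$ be a list of $O(m)$ elements of $G$, viewed as a homomorphism into $G$, with $\gamma u=0$. Then the quotient $G/u$ inherits the marks of $G$.

**Lemma 3.4.** *If $G$ has $O(m)$ marks and a model with $r=O(m)$ summands, then a model of $G/u$ costs $\tilde O(m^{\omega-1}\Delta)$, where $\Delta=m+\log|G|$.*

*Proof.* Sort the model. For $r=1$ a gcd suffices. Otherwise write $G=G'\oplus G''$, where $G'$ has the $r'=\lceil r/2\rceil$ smallest summands. Let $q$ be the exponent of $G'$, so that $r\log q=O(\Delta)$. Put $M=G/u$.

*Step 1: make the image of $G''$ a direct summand.* Compress a copy of $[D\ \ u]$ modulo $q$ and apply (F1). This gives an invertible matrix $L$ inducing $M/qM\cong M'\oplus M''$, where $M'$ has the $r'$ smallest of the $r$ cyclic factors. Write the last $r-r'$ rows of $L$ as $[L_1\ L_2]$, with $L_2$ square. By Lemma 3.3, find $t$ such that $L_2+L_1t$ is invertible. Every integer matrix of this format defines a homomorphism $G''\to G'$, so after a shear we may assume that $L_2$ is invertible.

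Let $N$ be the image of $G''$ in $M$. Its image in $M/qM$ is the graph of an integer matrix. This matrix defines a homomorphism $M''\to M'$, since each order in $M'$ divides each order in $M''$. Also $qM=qN$, because $qG'=0$. Hence $M/N\cong M'$.

Lift a standard generator of $M'$, of order $d\mid q$, to $x\in M$. Then $dx=qz$ for some $z\in N$, and $x-(q/d)z$ is killed by $d$. These corrected lifts split $M\to M/N$. So $N$ is a direct summand.

*Step 2: compute $N$.* Compress the $G'$-component of $u$, applying the same column operations to its $G''$-component. We obtain $u=\begin{pmatrix}a&0\\u_1&u_2\end{pmatrix}$, where $a$ has $r'$ columns. Then $N$ is the quotient of $G''$ by $u_2$ and $u_1(\ker a)$. By (F1), the lattice $\ker a\supseteq q\mathbb Z^{r'}$ has $2r'$ known generators with entries at most $q$. Compute $N$ recursively, with $u_1$ as additional inputs, and let $\bar u_1$ be their images.

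*Step 3: separate.* We have $M=(G'\oplus N)/(a,\bar u_1)$. A retraction $M\to N$ exists by Step 1, so there is $\psi:G'\to N$ with $\psi a=-\bar u_1$. The component of $\psi$ in a summand $\mathbb Z/d$ of $N$ takes values in the subgroup of order $g=\gcd(d,q)$. It is therefore a solution $x$ of a system $x[D'\ \ a]\equiv[0\ \ w]\pmod g$, where $D'$ presents $G'$. One Smith form of $[D'\ \ a]$ modulo $q$ diagonalizes all these systems. After the shear by $\psi$ we have $M=(G'/a)\oplus N$. The same Smith form gives a model of $G'/a$.

Each level adds $O(r)$ relations and marks, so their number stays $O(m)$. The column operations on $G''$ use Lemma 3.2(2) at size $(r,\lceil\Delta/r\rceil)$. A level thus costs $\tilde O(mr^{\omega-2}\Delta)$, and $r$ halves at each level. ∎

**Proposition 3.5.** *From a model of size $(m,s)$ we can compute a sorted model of $G/u$ in time $\tilde O(m^\omega s)$. The same holds for the common kernel of $O(m)$ characters which vanish on all inputs.*

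*Proof.* The second claim is dual to the first. Enlarging $m$ by a constant factor and padding, we may assume $u:\mathbb Z^m\to G$ and $\ell\ge2$. Let $u_j$ be the component of $u$ in $G_j$. Put $\Lambda_j=\ker u_j$ for $1\le j\le\ell-2$, and $\Lambda_0=\mathbb Z^m$, $\Lambda_{\ell-1}=0$.

In this proof we identify $\mathbb Z/d$ with $\frac1d\mathbb Z/\mathbb Z$. Every $m\times m$ integer matrix then defines a homomorphism from $G_j$ to any sum of $m$ cyclic groups whose orders are multiples of $q_j$.

*Upward pass.* For $j=1,\dots,\ell-3$, write $u_{j+1}=a/q_{j+1}$ and $u_j=c/q_{j+1}$. Shear by the map $t:G_j\to G_{j+1}$ given by Lemma 3.3. Afterwards $\Lambda_0\supseteq\Lambda_1\supseteq\cdots\supseteq\Lambda_{\ell-1}$.

*Downward pass.* Before step $j=\ell-2,\dots,0$ we hold a model of

$$G/u(\Lambda_{j+1})=G_1\oplus\cdots\oplus G_j\oplus V\oplus F$$

with the following properties.

* The image of $u$ has components $(u_1,\dots,u_j,v,0)$.
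* $V$ has $2m$ summands and $F$ has $(\ell-j-2)m$ summands.
* $q_{j+1}V$ is generated by $m$ elements.

Initially $V=G_{\ell-1}\oplus G_\ell$ and $F=0$.

Since $u_1,\dots,u_j$ vanish on $\Lambda_j$, passing to $G/u(\Lambda_j)$ only replaces $V$ by $\bar V=V/v(\Lambda_j)$. We compute $\bar V$ by Lemma 3.4, with $v$ as additional inputs. If $j=0$ we are done. Otherwise sort $\bar V$ as $V'\oplus V''$, with $m$ summands each. The third property shows that $q_{j+1}V'=0$.

We claim that $q_j$ divides the order of every summand of $V''$. By cancellation for finite abelian groups,

$$\bar V\oplus F\cong(G_{j+1}\oplus\cdots\oplus G_\ell)/u(\Lambda_j).$$

Let $p^e$ be a prime power dividing $q_j$. In any finite abelian group $Y$, the number of invariant factors divisible by $p^e$ is $\dim p^{e-1}Y/p^eY$. It drops by at most $m$ in a quotient by $m$ elements. For the right side it is therefore at least $(\ell-j-1)m$. So it is at least $m$ for $\bar V$, which proves the claim.

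The component $v''$ of $v$ in $V''$ vanishes on $\Lambda_j\supseteq q_j\mathbb Z^m$. Thus $v''=a/q_j$ and $u_j=c/q_j$ with $\ker c\subseteq\ker a$ modulo $q_j$. The Smith form of $c$ modulo $q_j$ then gives a matrix $\psi$ with $a=\psi c$. By the claim, $\psi$ defines a homomorphism $G_j\to V''$, and the shear by $-\psi$ annihilates $v''$. Move $V''$ into $F$ and set $V=G_j\oplus V'$. The three properties now hold for $j-1$.

After the first step, the new $V$ always has exponent dividing $q_{j+1}$, with $j+1<\ell$. By (1), the sum of all the $\log|V|$ is $O(ms)$. Summing the costs and sorting at the end gives the bound. ∎

## 4. Bordering a matrix

Let $(A,B,C)$ be a system with marked group $(G,\beta,\gamma)$. Let the index 1 denote the first $m$ inputs or outputs, and the index 2 the others. Given an integer matrix $Z$, put $S=Z-CA^-B$, so that $S\equiv-\gamma\beta$ modulo 1. Define

$$A^+=\begin{pmatrix}A&B_1\\C_1&Z_{11}\end{pmatrix},\qquad B^+=\begin{pmatrix}B_2\\Z_{12}\end{pmatrix},\qquad C^+=\begin{pmatrix}C_2&Z_{21}\end{pmatrix}.$$

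Rational block elimination shows that $\operatorname{rank}A^+=\operatorname{rank}A+\operatorname{rank}S_{11}$. It also shows that $(A^+,B^+,C^+)$ is a system exactly when $(S_{11},S_{12},S_{21})$ satisfies the same conditions on column and row spaces. Assume this. For an integer $\sigma\ge1$ define

$$\mathcal G_\sigma=\frac{\{(g,z)\in G\times\mathrm{col}\,S_{11}:\ \sigma(z+\gamma_1g)\equiv0 \bmod 1\}}{\{\sigma(\beta_1y,\,S_{11}y):\ y\in\mathbb Z^m\}}, \tag{2}$$

with inputs $y\mapsto(\beta y,S_{1*}y)$ and outputs $(g,z)\mapsto\gamma g+S_{*1}S_{11}^-z$. These are well defined because $S\equiv-\gamma\beta$.

**Lemma 4.1.** *The marked group of $(A^+,B^+,C^+)$ is $\mathcal G_1$, with the marks of index 2.*

*Proof.* A vector $(v,w)$ lies in $\mathrm{col}\,A^+$ exactly when $v\in\mathrm{col}\,A$ and $z=w-C_1A^-v\in\mathrm{col}\,S_{11}$. On the integer vectors of $\mathrm{col}\,A^+$, the map $(v,w)\mapsto([v],z)$ is onto the numerator of (2) for $\sigma=1$. Its kernel is the lattice spanned by the first block of columns of $A^+$. The last $m$ columns map to the generators of the denominator, and $B^+$ maps to $(\beta_2,S_{12})$. Finally, if $(v,w)=A^+(x,y)$, then $z=S_{11}y$ and $C_2x+Z_{21}y=C_2A^-v+S_{21}y$. ∎

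The point of (2) is that the summands of $G$ killed by $\sigma$ split off from $\mathcal G_\sigma$. We use this to leave only $m$ summands in a dense problem.

**Proposition 4.2.** *Fix a constant $\kappa$. Suppose we have a model of a system $(A,B,C)$ with $\|CA^-B\|\le1/3$, and integer matrices $P,R,Z$ with at most $\kappa m$ rows and columns. Assume that bordering $(A,BP,RC)$ with $Z$ gives a system $(A^+,B^+,C^+)$. Let $s$ satisfy*

$$2^s\ge\max(2,\kappa m,\|P\|,\|R\|,\|Z\|),\qquad 2^{ms}\ge\max(|T(A)|,|T(A^+)|).$$

*Then a model of $(A^+,B^+,C^+)$ and the number $\operatorname{rank}A^+-\operatorname{rank}A$ can be computed with $\tilde O(m^\omega s)$ bit operations and one dense call. This call asks for the rank and a model of a system whose matrix has dimension at most $3m$. That system has at most $\kappa m$ inputs, at most $\kappa m$ outputs, and entries bounded by $2^{7s}$.*

*Proof.* Lemma 3.2(3) approximates $CA^-B$ modulo 1. The bound $1/3$ removes the ambiguity. So we can approximate $S=Z-R(CA^-B)P$ to $O(s)$ bits. By Lemma 3.2 we also get a sorted model $(G,\beta,\gamma)$ of $(A,BP,RC)$.

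Write $G=G'\oplus G''$, where $G''$ has the $m$ largest summands. Let $\sigma$ be the exponent of $G'$, so that $\sigma\le2^s$. Apply Lemma 3.1 to $G''$, and put

$$Y=\sigma\,(S+\tilde CQ^{-1}\tilde B).$$

Since $S+\tilde CQ^{-1}\tilde B\equiv-\gamma'\beta'$, the matrix $Y$ is integral. We find it by rounding. The dense call is made on

$$A^*=\begin{pmatrix}Q&\sigma\tilde B_1\\ \sigma\tilde C_1&\sigma Y_{11}\end{pmatrix},\qquad B^*=\begin{pmatrix}\tilde B\\Y_{1*}\end{pmatrix},\qquad C^*=\begin{pmatrix}\tilde C&Y_{*1}\end{pmatrix}.$$

The bound on the entries follows from $\|S\|\le2^s+2^{4s}$ and Lemma 3.1.

This triple is a bordering of $Q$. Its Schur complement has the blocks $\sigma^2S_{11}$, $\sigma S_{1*}$ and $\sigma S_{*1}$. Hence it is a system, and $\operatorname{rank}A^*-\dim Q=\operatorname{rank}S_{11}$. Apply Lemma 4.1 to it, and divide the coordinate $z$ by $\sigma$. The result is formula (2), marks included, with $G''$ in place of $G$. Since $\sigma G'=0$, we get

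$$\mathcal G_\sigma\cong G'\oplus T(A^*)$$

as marked groups.

The first $m$ outputs of $\mathcal G_\sigma$ are $z+\gamma_1g$, and they vanish on all inputs. Take their common kernel, and then its quotient by the first $m$ inputs. By (2) this gives $\mathcal G_1$. Each of these two steps divides the order by at most $\sigma^m$, so $|\mathcal G_\sigma|\le2^{3ms}$. Two uses of Proposition 3.5 finish the computation. ∎

## 5. Computing the Smith form

### 5.1. Dense matrices

We now supply the dense call, by recursion through Proposition 4.2. Two lemmas reduce the problem to a semidefinite matrix with bounded transfer matrices.

**Lemma 5.1.** *Let $(A,B,C)$ be a system, $\Theta=A^{\mathsf T}A$ and $M=\Theta^2$. Let $(G,\beta,\gamma)$ be the marked group of $(M,A^{\mathsf T},\Theta)$. Then the marked group of $(A,B,C)$ is $\ker(A\gamma)/\mathrm{im}(\beta A)$, with marks $\beta B$ and $C\gamma$.*

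*Proof.* For $w\in\mathrm{col}\,M$, the vector $v=A\Theta M^-w$ is the unique $v\in\mathrm{col}\,A$ with $A^{\mathsf T}v=w$. So $\ker(A\gamma)$ consists of the classes of $A^{\mathsf T}v$ with $v\in\mathrm{col}\,A$ integral. Dividing by $\mathrm{im}(\beta A)$ gives $T(A)$. Under this identification $\beta B$ becomes $B$. Also $C\Theta M^-w=CA^-v$, since $y=\Theta M^-w$ solves $Ay=v$. ∎

The second lemma is the double-plus-one lifting of Pauderis and Storjohann [19]. Here $|\cdot|$ is the largest absolute row sum.

**Lemma 5.2.** *Let $M_0$ be a square integer matrix of dimension at most $N$. Let $X\ge4N|M_0|$ be coprime to $\det M_0\neq0$. In time $\tilde O(N^\omega\log X)$ we can find $t\le2N$ and an integer matrix $R$ such that $M_0^{-1}-X^tM_0^{-1}R$ is integral and $|M_0^{-1}R|\le4N+1$.*

*Proof.* We maintain $M_0^{-1}=Z_t+X^tM_0^{-1}R_t$, starting from $Z_0=0$ and $R_0=I$. Let $W=M_0^{-1}R_t^2\bmod X$, and put

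$$R_{2t+1}=(R_t^2-M_0W)/X,\qquad Z_{2t+1}=Z_t+X^tZ_tR_t+X^{2t}W.$$

By induction, $|R_t|\le2N|M_0|\le X/2$ and $|Z_t|\le4NX^t$. Stop when $t\ge N$, so that $|M_0^{-1}|\le X^t$. Only the matrices $R_t$ are computed. ∎

**Proposition 5.3.** *Let $(A,B,C)$ be a system with $b$-bit entries and $O(N)$ marks, where $A$ has at most $N$ rows and columns. The rank of $A$ and a model of the system can be computed deterministically in $\tilde O(N^\omega b)$ bit operations.*

*Proof.* Fix a large constant $k$. We treat systems with at most $2kN$ inputs and at most $2kN$ outputs, and assume $2^b\ge2kN$. For $N<k$ use (F2). Otherwise put $m=\lceil N/k\rceil$ and pad $A$ with zeros to dimension $km$. Let $\Theta$ and $M$ be as in Lemma 5.1. The constants in the bounds $2^{O(b)}$ below do not depend on $k$.

*A subroutine.* Let $V=MY$ be an integer matrix with at most $2km$ columns, where $Y$ is rational and $\|Y\|\le2^{O(b)}$. We compute $\operatorname{rank}M$ and a model of $(M,V,V^{\mathsf T})$.

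Write $V'=[M\ \ V]=MY'$. For $J=\{1,\dots,jm\}$ consider the triple

$$\bigl(\lambda M_{JJ},\ V'_{J*},\ (V'_{J*})^{\mathsf T}\bigr).$$

We have $M_{JJ}=\Theta_{*J}^{\mathsf T}\Theta_{*J}$ and $V'_{J*}=\Theta_{*J}^{\mathsf T}\Theta Y'$. So this is a system, with transfer matrix $\lambda^{-1}(\Theta Y')^{\mathsf T}\Pi(\Theta Y')$, where $\Pi$ is the orthogonal projection onto $\mathrm{col}\,\Theta_{*J}$. Choose an integer $\lambda=2^{O(b)}$ which makes its entries at most $1/3$ for all $j$.

Each of these systems is a bordering of the previous one. The border is $\lambda$ times $m$ of the marks, and all marks are kept. Starting from the empty matrix, $k$ uses of Proposition 4.2 lead to $(\lambda M,V',V'^{\mathsf T})$. In them $\kappa=4k$, and $s=ckb$ for an absolute constant $c$. Keep the outputs $\lambda V^{\mathsf T}$, and divide by the inputs given by the columns of $M$. This gives a model of $(M,V,V^{\mathsf T})$.

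*The algorithm.*

1. Run the subroutine with $V$ empty. This gives $\operatorname{rank}A=\operatorname{rank}M$ and $|T(M)|$.
2. Find a prime $p=O(Nb)$ not dividing $|T(M)|$, using a remainder tree. Then $M$ keeps its rank modulo $p$. Let $J$ index a maximal set of columns independent modulo $p$. Since $M$ is symmetric, $M_0=M_{JJ}$ is invertible modulo $p$.
3. Apply Lemma 5.2 to $M_0$, with $X=2^{O(b)}$ a power of $p$. Put $V^0=[A^{\mathsf T}\ \ \Theta]$ and $V=M_{*J}M_0^{-1}R\,V^0_{J*}$.
4. Run the subroutine on $V$, and multiply all marks by $X^t$.
5. Apply Lemma 5.1, using Lemma 3.2 and Proposition 3.5.

The columns of $V^0$ lie in $\mathrm{col}\,M$, so $V^0=M_{*J}M_0^{-1}V^0_{J*}$. Hence $V^0-X^tV$ is $M$ times an integer matrix. The denominators in $V$ are thus powers of $p$, and by its definition they are coprime to $p$. So $V$ is integral. It has the form required by the subroutine, and we compute it modulo a power of $p$ with $O(b)$ bits. The same relation shows that Step 4 yields a model of $(M,V^0,(V^0)^{\mathsf T})$. This proves correctness.

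*Cost.* There are $2k$ recursive calls. Each has dimension at most $3m\le6N/k$, at most $4km\le2k\cdot3m$ inputs and as many outputs, and entries bounded by $2^{7ckb}$. All other work is $\tilde O(N^\omega b)$. From one level of the recursion to the next, the total of the quantities $N^\omega b$ is multiplied by at most

$$2k\,(6/k)^\omega\,7ck=14c\,6^\omega k^{2-\omega}.$$

Since $\omega>2$, this is below $1/2$ for large $k$. Along a branch $b$ grows by a factor $N^{O(1)}$, so the hidden factors stay logarithmic. ∎

### 5.2. Block tridiagonal matrices

Let $\hat A$ be given by Lemma 2.1, and put

$$K=\begin{pmatrix}0&\hat A\\-\hat A^{\mathsf T}&0\end{pmatrix}.$$

After reordering, $K$ is skew-symmetric and block tridiagonal, with $\ell$ diagonal blocks of size at most $2m$. Its Smith form is that of $\hat A$ with each entry repeated.

For an interval $I$ of blocks, let $K_I$ be the corresponding principal submatrix. Let $E_I$ consist of the unit vectors of the first and last blocks of $I$, without repetition. For the full interval let $E_I$ be empty. Define

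$$A_I=K_I+3E_IE_I^{\mathsf T}.$$

The added term acts like an absorbing boundary condition in a lossless network.

**Lemma 5.4.** *The triple $(A_I,E_I,E_I^{\mathsf T})$ is a system, and its transfer matrix has entries at most $1/3$ in absolute value.*

*Proof.* For real $y$ we have $y^{\mathsf T}A_Iy=3\|E_I^{\mathsf T}y\|_2^2$. So the kernels of $A_I$ and $A_I^{\mathsf T}$ are orthogonal to the columns of $E_I$, which gives the first claim. If $A_Iy=E_Iv$, then $3\|E_I^{\mathsf T}y\|_2^2=y^{\mathsf T}E_Iv\le\|E_I^{\mathsf T}y\|_2\|v\|_2$. ∎

**Example 5.5.** For $K_I=\begin{pmatrix}0&2\\-2&0\end{pmatrix}$ and $E_I$ the identity, a model is $D=(13)$, $W=(1\ \ 8)$, $U=(3\ \ 2)^{\mathsf T}$. Reducing $UD^{-1}W=\frac1{13}\begin{pmatrix}3&24\\2&16\end{pmatrix}$ into $[-\frac13,\frac13]$ recovers $A_I^{-1}=\frac1{13}\begin{pmatrix}3&-2\\2&3\end{pmatrix}$. ⋄

*Proof of Theorem 1.1.* We compute $\operatorname{rank}A_I$ and a model of $(A_I,E_I,E_I^{\mathsf T})$ for all intervals $I$ of a balanced binary tree. Leaves are handled by Proposition 5.3.

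Let $I$ have children $I_1,I_2$. Put $A'=A_{I_1}\oplus A_{I_2}$ and $E=E_{I_1}\oplus E_{I_2}$. The children are coupled only through their end blocks. So $A_I=A'+EPE^{\mathsf T}$ for an integer matrix $P$ with $O(b)$-bit entries, and the columns of $E_I$ are among those of $E$. Consider

$$\left(\begin{pmatrix}A'&EP\\E^{\mathsf T}&-\mathrm{Id}\end{pmatrix},\ \begin{pmatrix}E_I\\0\end{pmatrix},\ \begin{pmatrix}E_I^{\mathsf T}&0\end{pmatrix}\right).$$

Eliminating with $-\mathrm{Id}$ turns the matrix into $A_I\oplus(-\mathrm{Id})$ and does not change the marks. So this is a system with the marked group we want. It is a bordering of $(A',E,E^{\mathsf T})$, after recombining marks, with a border of size at most $8m$.

By Lemma 5.4 and Hadamard's inequality, Proposition 4.2 applies with $s=O(|I|b)$. Together with Proposition 5.3, the node costs $\tilde O(m^\omega|I|b)$. The whole tree costs $\tilde O(m^\omega\ell b)=\tilde O(\tau^{\omega-1}nb)$. At the root $A_I=K$, and we read off the Smith form of $A$.

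If $A$ is square and nonsingular, it remains to find the sign of $\det A$. Choose an odd prime $p=O(nb)$ not dividing $|\det A|$. Triangularize $\hat A$ modulo $p$ by column operations, one group of rows at a time. The columns involved in a step are independent and supported on three groups of rows, so there are at most $3m$ of them. Each step costs $O(m^\omega)$ operations modulo $p$. The residue of $\det\hat A$ determines the sign. ∎

*Proof of Corollary 1.2.* For (1), the homology is read from the Smith forms of the $O(\log n)$ boundary matrices, whose graphs are subgraphs of the Hasse diagram. For (2), recursive use of the separator algorithm of [2] gives a tree decomposition of width $O(\sqrt n)$ in time $\tilde O(n^{3/2})$. Doubling its vertices gives one for the Laplacian $L$, and the sandpile group is $T(L)$. For (3), the system is solvable exactly when $A$ and $[A\ \ v]$ have the same rank and torsion groups of the same order. Adding a column raises the width by at most one. ∎

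## 6. Computing the Hermite form

Let $A$ be nonsingular and write $h_i=h_{ii}$. Every integer vector $v$ is congruent, modulo the columns of $A$, to a unique *remainder* $r$ with $0\le r_i<h_i$. Column $j$ of $H$ is $h_je_j$ plus the remainder of $-h_je_j$. It therefore suffices to compute the $h_i$, and the remainder of a vector $v$ with $\sum_i\log(1+|v_i|)=O(nb)$.

Suppose $r_1,\dots,r_{t-1}$ are known. As $y$ runs over the integer solutions of $(Ay)_i=v_i-r_i$ for $i<t$,

$$v_t-(Ay)_t\ \text{ runs over }\ r_t+h_t\mathbb Z. \tag{3}$$

By Lemma 2.1(2) we may work with $\hat A$. Its undistinguished rows are imposed from the start, with right side zero. The distinguished row of index $t$ is imposed at *time* $t$.

### 6.1. Shrinking cosets

Let $y_1,\dots,y_\ell$ be the groups of variables, with $y_0$ and $y_{\ell+1}$ empty. Take a balanced binary tree of intervals of row groups. For $I=[i,j]$, let $S_I$ be the set of values of $(y_{i-1},y_i,y_j,y_{j+1})$ on the integer solutions of the rows of $I$ imposed so far. It is a coset of a lattice $\Lambda_I$ of rank at most $4m$. At each time, $\Lambda_I$ is independent of $v$. Put

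$$w_I=m|I|b+\sum_{t\text{ in }I}\log\bigl((1+|v_t|)h_t\bigr),$$

where the sum is over the distinguished rows of $I$. The $w_I$ sum to $\tilde O(nb)$ over the tree.

The *canonical parametrization* of a coset is the affine bijection from some $\mathbb Z^a$ onto it whose linear part is the column Hermite basis and whose constant term is reduced modulo that basis. For a coset of finite index $d$, its entries lie in $[0,d]$.

Node $I$ keeps, implicitly, an affine bijection $f_I:\mathbb Z^a\to S_I$, initially the canonical one. When a row of $I$ is imposed, $f_I$ is replaced by $f_I\theta$. We call the affine map $\theta$ a *message*. It is chosen as follows.

* If the rank of $\Lambda_I$ is unchanged, the message is *minor*. It is the canonical parametrization of the preimage under $f_I$ of the new $S_I$. Its determinant is the index by which $\Lambda_I$ shrinks.
* If the rank drops, the message is *major*. It is chosen so that $f_I\theta$ is the canonical parametrization of the new $S_I$.

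**Lemma 6.1.** *Node $I$ has at most $4m$ major messages. All its messages together have $m^{O(1)}w_I$ bits, and so do the determinants of the minor ones.*

*Proof.* The first claim is clear. By Hadamard's inequality, all minors of the augmented matrix of the imposed rows of $I$ have $O(w_I)$ bits. Cramer's rule gives a rational solution and an integer basis of the rational kernel of this size. Reducing modulo the parallelepiped spanned by that basis gives an integer solution, and generators of the integer kernel, with $O(w_I)$-bit entries. After projection, the canonical parametrization of $S_I$ has $m^{O(1)}w_I$ bits.

During a period of constant rank, the product of the indices divides a nonzero maximal minor of the last basis. There are at most $4m+1$ periods and at most $m|I|\le w_I$ messages. This bounds the minor messages and their determinants. Since $f_I$ is canonical at the start of each period, it always has $m^{O(1)}w_I$ bits. The same bound follows for each major message. ∎

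In particular, the current $f_I$ can be computed from the messages by a product tree, in time $m^{O(1)}\tilde O(w_I)$. A leaf has at most $m$ messages and computes them directly by (F2).

### 6.2. Merging the messages of two children

Let $I$ have children $I_1,I_2$, which share two groups of variables. A *gluing map* is a surjective affine map

$$\pi:\mathbb Z^{a_1}\times\mathbb Z^{a_2}\to\mathbb Z^e\times\mathbb Z^a$$

with the following property. We have $\pi(z_1,z_2)=(0,z)$ exactly when $f_{I_1}z_1$ and $f_{I_2}z_2$ agree on the shared variables and their outer values form $f_Iz$.

Given $f_{I_1}$, $f_{I_2}$ and $f_I$, a gluing map is computed by (F2). Map $(z_1,z_2)$ to the difference of the shared values followed by the outer values. Then take coordinates on the image which extend the coordinates given by $f_I$ on $\{0\}\times S_I$. This is possible because $\{0\}\times\Lambda_I$ is a direct summand of the lattice of the image, and it gives $e=O(m)$.

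**Lemma 6.2.** *Suppose we know in advance which messages of the children are major, and the determinants of the minor ones. Then the messages of $I$ can be computed in total time $m^{O(1)}\tilde O(w_I)$, each before the next message of a child is read. Just before reading a message, the algorithm holds a gluing map modulo $d$. Here $d$ is the determinant of that message if it is minor, and $d=0$ if it is major.*

*Proof.* At each of the $O(m)$ major messages of a child, we compute $f_{I_1},f_{I_2},f_I$ and a gluing map exactly, both before and after the message. We also compute the outgoing message exactly. By Lemma 6.1 and (F2), this is within the bound.

Now let $\theta$ be a minor message of determinant $d$, extended by the identity on the other child. Since $\pi$ is onto, the image of $\pi\theta$ is a coset whose index divides $d$. This coset is invariant under $d\mathbb Z^{e+a}$, so it is determined by $\pi\bmod d$ and $\theta$. Compute its canonical parametrization $\theta^+$.

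The new $S_I$ is nonempty, so the coset meets $\{0\}\times\mathbb Z^a$. As $\theta^+$ is lower triangular with reduced constant term, $\theta^+(0,z)=(0,\theta_Iz)$ for a canonical parametrization $\theta_I$. This $\theta_I$ is the outgoing message, and

$$\pi'=(\theta^+)^{-1}\pi\,\theta \tag{4}$$

is a gluing map for the new parametrizations.

Evaluating (4) exactly at every step would be too slow. We treat a run of consecutive minor messages recursively, in the manner of approximant basis algorithms [5] and relaxed multiplication [15]. The input is $\pi$ modulo the product of their determinants. The output is the product of the maps $\theta$ and the product of the maps $\theta^+$.

Let $d'$ and $d''$ be the products of the determinants over the two halves of the run. Treat the first half with $\pi\bmod d'$, obtaining the products $\theta$ and $\theta^+$. The affine map $d'(\theta^+)^{-1}$ is integral. So (4) gives $\pi'\bmod d''$ from $\pi\bmod d'd''$, by an exact division by $d'$. Treat the second half with $\pi'\bmod d''$, and multiply the results.

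For a subrun with determinants $d_j$, all numbers have $m^{O(1)}\sum_j(1+\log d_j)$ bits. Lemma 6.1 therefore bounds the cost of each of the $O(\log n)$ levels. A message is read only at its own leaf of this recursion, where $\pi$ is known modulo its determinant. ∎

### 6.3. Algorithm and computational cost

*Proof of Theorem 1.3.* First take $v=r=0$ and process the nodes from the leaves to the root. Each node then sees all messages of its children in advance, so Lemma 6.2 applies. We record which messages are major, and the determinants of the others. These data depend only on the lattices $\Lambda_I$, so they are valid for every $v$.

Now take the given $v$ and run all nodes together in order of time. At time $t$, let $I_0\subset I_1\subset\cdots\subset I_p$ be the path from the leaf containing row $t$ to the root. Advance each $I_j$ with $j\ge1$ until it is about to read its message for time $t$. It then holds a gluing map $\pi_j$ modulo some $d_j$.

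For an integer $\rho$, let $Y_j(\rho)$ be the set of current parameters of $I_j$ that survive if row $t$ is imposed with right side $v_t-\rho$. The set $Y_0(\rho)$ is defined by one explicit linear equation. For $j\ge1$,

$$Y_j(\rho)=\bigl\{z:\ (0,z)\in\pi_j\bigl(Y_{j-1}(\rho)\times\mathbb Z^{a'}\bigr)+d_j\mathbb Z^{e+a}\bigr\}, \tag{5}$$

where $\mathbb Z^{a'}$ is the parameter space of the other child. Without the last term, (5) is the definition of a gluing map. That term changes nothing: $Y_{j-1}(\rho)$ is invariant under translation by multiples of $d_j$, and $\pi_j$ is onto. Hence (5) remains true when $\pi_j$ is replaced by its known residue.

The values $\rho$ with $Y_p(\rho)\neq\emptyset$ form the class (3). By (5), they are the values of one unknown in a linear Diophantine system with $O(m\log n)$ unknowns and equations. We solve it by (F2) and obtain $h_t$ and $r_t$. We then impose row $t$ with $\rho=r_t$ and pass the messages up the path.

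The coefficients contributed by a minor message are bounded by its determinant. Exact coefficients, of $m^{O(1)}w_I$ bits, are contributed by a node $I$ only $O(m)$ times. By Lemmas 6.1 and 6.2, the total cost is $m^{O(1)}\tilde O(\sum_Iw_I)=\tau^{O(1)}\tilde O(nb)$. A run with $v=0$ gives the diagonal, and a run with $v=-h_je_j$ gives column $j$. ∎

**Example 6.3.** Let $X=2^{b-1}$ with $b\ge3$, and let $A$ have columns $e_i-Xe_{i+1}$, with indices modulo $n\ge2$. Its bipartite graph is a cycle, so we can take $\tau=2$. The Hermite form is the identity except for its last row, where $h_{nn}=X^n-1$ and $h_{nj}=X^n-1-X^{n-j}$ for $j<n$. It has $\Omega(n^2b)$ bits. ⋄

## 7. Conclusion

For integer matrices given with a tree decomposition of bounded width, the Smith form can be computed deterministically in quasi-linear time. For nonsingular matrices, so can the diagonal and any single column of the Hermite form. For the Smith form, the dependence on the width is that of matrix multiplication.

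Several questions remain. We do not know whether the factor $\tau^{O(1)}$ in Theorem 1.3 can be lowered to $\tau^{\omega-1}$, which would make the Hermite diagonal of a planar matrix subquadratic. It would also be useful to have unimodular multipliers in a factored form of quasi-linear size. Finally, the branching constant in Proposition 5.3 is very large, so a practical version of Theorem 1.1 needs a different dense routine.
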